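# Higher-Order Moments are Necessary for Learning Reward-Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-mixing Markov decision process (RMMDP), one of $M$ hidden reward models is drawn at the start of each episode. Kwon, Efroni, Caramanis and Mannor [1] learn an $\epsilon$-optimal policy from about $(SA)^d/\epsilon^2$ episodes by matching moments up to degree $d$, where $S$ and $A$ count states and actions. They take $d=2M-1$ in general, $d=2$ for two equally likely contexts, and $d=O(P\log M)$ when reward probabilities are multiples of $1/P$. We study how far these exponents can be lowered.

For multiples of $1/P$, we prove that the best exponent over all algorithms is $(c_P+o(1))\ln M$, where $P/\ln(P+1)\le c_P<P+1$. Moment matching attains it, including the leading constant. For unrestricted probabilities and exploration fixed in advance, as it is in [1], we prove that $2M-1$ is the exact exponent for almost every prior over contexts, even a known one. For the uniform prior the exact exponent is $M$.

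## 1 Introduction

Reinforcement learning under partial observability needs exponentially many episodes in the worst case, so much of its theory concerns subclasses that avoid this cost. Latent MDPs [2], in which the hidden context stays fixed during an episode, are one such subclass. RMMDPs are the latent MDPs whose context affects only the rewards.

The case of two equally likely contexts was solved in [3]. The algorithm EM² of [1] handles any $M$. It visits tuples of $d$ state-action pairs, estimates the joint law of their rewards, and plans in a model that fits the estimates. The degree $d$ becomes the exponent of $SA$.

The lower bound in [1] is $(SA)^{\Omega(\sqrt M)}/\epsilon^2$. It does not address probabilities on a fixed grid, so the exponent there might have been independent of $P$. It also leaves open whether a better estimator could improve on $2M-1$ from the same kind of data, and whether the saving for balanced priors extends to other priors.

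### 1.1 Our Contributions

1. **Integral probabilities, all algorithms.** We identify a degree $D=D(M,P)$ at which moment matching succeeds, and show that every algorithm has exponent at least $D-O(P\log D)$ (Theorem 4.2). Explicitly, $(SA)^{\Omega(P\log M/\log(P+1))}/\epsilon^2$ episodes are needed once $M\ge(P+1)^2$. For deterministic rewards the exponent is within one of $\lfloor\log_2M\rfloor$.

2. **General probabilities, nonadaptive exploration.** If the smallest mixing weight is unique, the optimal exponent is exactly $2M-1$, even when the weights are known (Theorem 4.5). No change to the estimator of EM² can lower it.

3. **The role of the prior.** For uniform weights the nonadaptive exponent is exactly $M$. Every integer from $M$ to $2M-1$ is the exact exponent of some prior.

4. **Error amplification.** The factor $(4HZ)^{2M-1}$ with which [1] converts moment errors into total variation has the optimal dependence on the horizon $H$ and the number $Z$ of reward values (Proposition 4.6).

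The first result comes from making the upper and lower bounds depend on the same object. Moment matching needs degree $d$ only if a small *signed* measure on the grid annihilates all lower multilinear moments. A lower bound against adaptive learners needs more: a *probability* measure whose lower moments are those of a single context. We convert the former into the latter without leaving the grid, at the cost of a factor $d$ in the number of contexts. The support grows exponentially in $d$, so this factor barely changes the exponent.

Two limitations remain. We characterize $c_P$ exactly as a limit, but evaluate it only within a factor $O(\log(P+1))$. The bound $2M-1$ is proved for nonadaptive exploration only.

### 1.2 Related Work

**Lower bounds with latent contexts.** The bound $\Omega((SA/M)^M/\epsilon^2)$ of [2] uses context-dependent transitions and does not apply to RMMDPs. For two reward models, [3] proves $\Omega(S^2A^2/\epsilon^2)$. We follow [1] in planting one correct action per stage, and [2] in using trees of states to enlarge the action set. Our upper bounds use the reduction of [1] with sharper degrees.

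**Mixtures of product distributions.** Chen and Moitra [4] show that $O(\log M)$ moments identify a mixture with probabilities in $\{0,1/2,1\}$. They also construct the example of order $\sqrt M$ used in [1]. The counting step in Lemma 3.2(b) is theirs, as extended to general $P$ in [1]. Meshulam [5] proves its analogue over roots of unity.

**Moments with prescribed weights.** It is classical that $2M-1$ moments are needed to identify $M$ atoms with unknown weights (see [6]). We need examples in which both measures have the same given weights. For complex atoms and integer weights, Pakovich and Zvonkin [7] describe such examples by weighted plane trees. Lemma 3.4 is a real version for paths, which we prove directly. The identity used for uniform weights goes back to Frobenius (see [8]).

## 2 Preliminaries

**Definition 2.1 (RMMDP).** An RMMDP has $S$ states, $A$ actions, horizon $H$, an initial law and a transition kernel. Rewards take $Z$ values in $[-1,1]$. In each episode a hidden context $m\in[M]$ is drawn with probability $w_m$. Given $m$, a visit to the state-action pair $x$ pays $z$ with probability $\mu_m(x,z)$, independently of everything else.

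Policies may be randomized and may depend on the whole history of the episode. The initial law and the transitions are known throughout, which only strengthens the lower bounds.

A learner is *$\epsilon$-correct* for a class if, on every instance in it, it runs $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $3/4$. It is *nonadaptive* if it chooses its $K$ exploration policies before seeing any data. The exploration of EM² depends only on observed transitions. These are identical and deterministic across our hard instances, so EM² is nonadaptive on them.

**Definition 2.2 (Exponent).** For a class $\mathcal C$, let $\alpha(\mathcal C)$ be the infimum of the $a$ for which there is a constant $C$ and there are $\epsilon$-correct learners with
$$K\le C\,(HZ)^C(SA)^a/\epsilon^2\qquad\text{for all }S,A,H,Z\text{ and }\epsilon\in(0,1).$$
Let $\alpha^{\rm na}(\mathcal C)$ be the same infimum over nonadaptive learners.

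We study two classes.

- $\mathcal G(M,P)$ has at most $M$ contexts, unknown weights, and all $\mu_m(x,z)$ in $\mathcal P=\{0,1/P,\dots,1\}$.
- $\mathcal W(w)$ has a fixed positive weight vector $w$ and arbitrary reward probabilities.

**Notation.** A *path* is a sequence of $H$ state-action pairs. For $\mathbf y=((x_i,z_i))_{i\le k}$, the corresponding moment of degree $k$ is $\mathbf M(\mathbf y)=\sum_mw_m\prod_i\mu_m(x_i,z_i)$. It lies *along* a path if $(x_i)_{i\le k}$ is a subsequence of that path. We write $p_I=\prod_{t\in I}p_t$, and $|r|$ for the number of ones in a binary vector $r$.

## 3 Hiding a Higher-Order Moment

### 3.1 Overview of Our Approach

Our hard instances have $d$ stages. At each stage the agent pulls one of $n$ arms and receives a binary reward. A secret $u\in[n]^d$ marks one *special* arm per stage. We arrange that the information needed to act optimally appears only in episodes that pull all $d$ special arms.

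Appendix B.1 realizes this game as an RMMDP with $n\ge\max\{4,SA/(6d)\}$ whenever
$$A\ge2,\qquad S\ge6d,\qquad H\ge d\,(2+\log_AS).\tag{1}$$

Against an adaptive learner, the special arms must look ordinary unless all are pulled. Against a nonadaptive learner they may be conspicuous, since recognizing them does not let the learner pull them more often. The next two subsections give a construction for each case.

### 3.2 Moment Matching on a Grid

**Definition 3.1 (Design).** A *design of order $d$* is a signed measure $\sigma$ on $\mathcal P^d$ such that $\int p_I\,d\sigma=0$ for every $I\subsetneq[d]$ and $\int p_{[d]}\,d\sigma=1$. Let $\chi_P(d)$ be the smallest support size of such a design, and let
$$D(M,P)=\max\{d:\chi_P(d)\le2M\}.$$

**Lemma 3.2 (Growth of Designs).**

(a) $\chi_P(d+d')\le\chi_P(d)\,\chi_P(d')$.

(b) $\chi_P(d-1)\le\frac{P}{P+1}\chi_P(d)$ for $d\ge2$.

(c) $\chi_P(1)=2$, $\chi_P(P)\le P+1$, and $\chi_2(3)\le5$.

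By (a) and Fekete's lemma, $\ln\chi_P(d)/d$ converges. We denote the limit by $1/c_P$. Parts (b) and (c) give
$$\frac{P}{\ln(P+1)}\le c_P\le\frac1{\ln(1+1/P)}<P+1.\tag{2}$$

A design has negative weights, so it is not yet a prior over contexts. The next lemma cancels each negative atom with at most $d$ further grid points.

**Lemma 3.3 (Removing Negative Weights).** Let $P,d\ge2$ and $b=\lfloor P/2\rfloor/P$. Let $\sigma$ be a design of order $d$ with $k$ atoms, and let $0<\gamma\le3^{-d}/\|\sigma\|_1$. There is a probability measure on at most $dk$ points of $\mathcal P^d$ under which
$$\mathbb E[p_I]=b^{|I|}+\gamma\,\mathbf 1\{I=[d]\}\qquad\text{for all }I\subseteq[d].$$

### 3.3 Moment Matching with a Prescribed Prior

When the prior is known, the two competing models must use the same weights. Only the positions of their atoms are free.

**Lemma 3.4.** Let $M\ge2$, suppose the smallest entry of $w$ occurs $j$ times, and put $d=2M-j$. There are $\theta^{(1)},\theta^{(2)}\in[0,1]^M$ such that
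$$\sum_mw_m(\theta^{(1)}_m)^k=\sum_mw_m(\theta^{(2)}_m)^k$$
holds for all $k<d$ and fails for $k=d$.

The three lemmas are proved in Appendix A.

## 4 Main Theoretical Results

The lower bounds below are proved in Appendix B, and the remaining statements in Appendix C.

### 4.1 The Optimal Exponent with Integral Probabilities

**Theorem 4.1 (Lower Bound for All Learners).** Let $d\ge2$, and suppose that $d\,\chi_P(d)\le M$ or $2^{d+1}\le M$. There is $\epsilon_0=\epsilon_0(d,P)>0$ such that, under (1) and for $\epsilon\le\epsilon_0$, every $\epsilon$-correct learner for $\mathcal G(M,P)$ needs
$$K\ge\frac1{128\,\epsilon^2}\left(\frac{SA}{14d}\right)^d.$$
If $d=rP$ for an integer $r$ and $d(P+1)^r\le M$, one can take $\epsilon_0=9^{-d}/8$.

For fixed $P$, this explicit accuracy is at least inverse polynomial in $M$. Taking $P=d=\lfloor\sqrt M\rfloor-1$ shows that the general lower bound of [1] already holds on a grid of about $\sqrt M$ values.

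**Theorem 4.2 (Optimality of Moment Matching).** For all $M,P\ge1$, with $D=D(M,P)$,
$$D-\lceil(P+1)\ln(2D)\rceil\ \le\ \alpha(\mathcal G(M,P))\ \le\ \alpha^{\rm na}(\mathcal G(M,P))\ \le\ D.$$
The upper bound is attained by matching moments up to degree $D$. For fixed $P$ and $M\to\infty$, both exponents equal $(c_P+o(1))\ln M$.

Thus adaptive exploration and a different estimator together save at most $O_P(\log\log M)$ in an exponent of order $\log M$.

**Corollary 4.3.** Write $\alpha=\alpha(\mathcal G(M,P))$.

(a) For all $M$ and $P$, $\ \alpha\ge P\left\lfloor\frac{\ln M}{2\ln(P+1)}\right\rfloor$.

(b) For $P=1$, $\ \lfloor\log_2M\rfloor-1\le\alpha\le\lfloor\log_2M\rfloor+1$.

(c) For $P=2$ and large $M$, $\ 1.29\log_2M\le\alpha\le1.71\log_2M$.

Allowing fair coins alongside deterministic rewards therefore increases the leading constant of the exponent.

### 4.2 Exact Exponents for Nonadaptive Exploration

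**Theorem 4.4 (Lower Bound with a Known Prior).** Let $M\ge2$, suppose the smallest entry of $w$ occurs $j$ times, and put $d=2M-j$. There is $\epsilon_0(w)>0$ such that, under (1) and for $\epsilon\le\epsilon_0(w)$, every nonadaptive $\epsilon$-correct learner for $\mathcal W(w)$ needs
$$K\ge\frac1{17\,\epsilon^2}\left(\frac{SA}{96d}\right)^d.$$

**Theorem 4.5.** In the same setting, let $W$ be the least common denominator of the weights, or $\infty$ if there is none. Then
$$2M-j\ \le\ \alpha^{\rm na}(\mathcal W(w))\ \le\ \min\{2M-1,\,W\}.$$

The two sides agree in the following cases.

| Prior | Exact nonadaptive exponent |
|---|---|
| Unique smallest weight | $2M-1$ |
| $j$ equal weights, the other $M-j$ twice as large | $2M-j$ |
| Uniform | $M$ |

An arbitrarily small perturbation of the uniform prior can thus raise the exponent from $M$ to $2M-1$, although the accuracy $\epsilon_0(w)$ at which this takes effect depends on the perturbation.

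For $M=2$ the exponent is $2$ for the balanced prior and $3$ for every other prior. It is suggested in [1, Section 4.1] that extra exploration could extend the $(SA)^2$ bound to unknown priors. Any such exploration must depend on the rewards of earlier episodes.

### 4.3 From Moment Errors to Total Variation

Call a class *$D$-determined with constant $C$* if the following holds for any two of its models with the same dynamics. Whenever all moments of degree at most $D$ along the paths in a set $\mathcal E$ differ by at most $\delta$, every policy $\pi$ satisfies
$$\sum_{\tau:\ \mathrm{path}(\tau)\in\mathcal E}\left|\mathbb P^{(1)}_\pi(\tau)-\mathbb P^{(2)}_\pi(\tau)\right|\le C\delta\,\sup_{\pi'}\mathbb P_{\pi'}(\mathcal E).\tag{3}$$
Here $\tau$ ranges over trajectories, and the supremum depends only on the dynamics.

By Theorem 4.2 of [1], RMMDPs with $M$ contexts are $(2M-1)$-determined with $C=(4HZ)^{2M-1}$. This is the only result about RMMDPs that we use without proof.

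**Proposition 4.6.** For each $M\ge2$ there is $c(M)>0$ such that, for even $Z$ and all large $H$, RMMDPs with $M$ contexts are not $(2M-1)$-determined with any constant below $c(M)(HZ)^{2M-1}$.

## 5 Conclusion

With integral probabilities, moment matching has the optimal exponent to leading order among all algorithms. With general probabilities, its exponent $2M-1$ is exactly optimal under nonadaptive exploration. The main question we leave is the growth of $c_P$ within (2). By Theorem 4.2, this is now a question about sparse signed measures on a grid, and its answer fixes the upper and lower bounds at once.

## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 3.2

(a) The product of two designs is a design.

(b) Take a smallest design $\sigma$ of order $d$, and let $z$ be the most frequent value of $p_d$ on its support. Project $(p_d-z)\sigma$ onto the first $d-1$ coordinates. Its moment at $I\subseteq[d-1]$ is $\int p_Ip_d\,d\sigma-z\int p_I\,d\sigma$, so it is a design of order $d-1$. At least a $1/(P+1)$ fraction of the atoms has been removed.

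(c) The measure $\delta_1-\delta_0$ is a design of order one, and one atom cannot suffice. For order $P$, place a finite difference on the diagonal:
$$\sigma=\frac{P^P}{P!}\sum_{i=0}^P(-1)^{P-i}\binom Pi\,\delta_{(i/P,\dots,i/P)}.\tag{4}$$
The $P$-th difference annihilates powers below $P$ and sends $i^P$ to $P!$. So (4) is a design, and $\|\sigma\|_1\le(2e)^P$.

For $P=2$, use the coordinates $s_t=2p_t-1$. Put mass $1/4$ on each of the four sign vectors with $s_1s_2s_3=1$, and mass $-1$ at the origin. This annihilates $s_I$ for $I\subsetneq[3]$ but not $s_1s_2s_3$. After rescaling it is a design with five atoms. ∎

### A.2 Proof of Lemma 3.3

Note that $1/3\le b\le1/2$. Fix $p\in\mathcal P^d$. Let $\bar p_t=0$ if $p_t\ge b$, and $\bar p_t=1$ otherwise. Then $b=\lambda_tp_t+(1-\lambda_t)\bar p_t$ for some $\lambda_t\in[1/3,1]$.

Generate a random grid point by scanning $t=1,\dots,d$. With probability $\lambda_t$, write $p_t$ and continue. Otherwise write $\bar p_t$, fill all later coordinates with $b$, and stop. Let $\nu_p$ be its law.

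Each coordinate has conditional mean $b$ given the earlier ones, so $\nu_p$ has moments $b^{|I|}$ for all $I$. It is supported on $p$ and at most $d$ other points, and $\nu_p(p)\ge3^{-d}$. Set
$$\sigma'=\sigma+\sum_{p:\,\sigma(p)<0}\frac{|\sigma(p)|}{\nu_p(p)}\,\nu_p .$$
The term indexed by $p$ cancels the negative atom at $p$, so $\sigma'\ge0$. If $\sigma$ has $k_+$ positive and $k_-$ negative atoms, then $\sigma'$ has at most $k_++dk_-$ atoms. Its mass $L$ is at most $3^d\|\sigma\|_1$, and its moments are $Lb^{|I|}+\mathbf 1\{I=[d]\}$.

The required measure is $\gamma\sigma'+(1-\gamma L)\delta_{(b,\dots,b)}$. It has at most $1+k_++dk_-\le dk$ atoms, because $k_+\ge1$ and $d\ge2$. ∎

### A.3 Proof of Lemma 3.4

**Claim.** Let $\beta_1,\dots,\beta_d>0$ and $\beta_0=\beta_{d+1}=0$. Put $c_i=(-1)^i(\beta_i+\beta_{i+1})$ for $0\le i\le d$. There are $0=z_0<\dots<z_d=1$ such that $\sum_ic_iz_i^k$ vanishes for $k<d$ and not for $k=d$.

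*Proof of the claim.* For any such nodes, let $a_i=\prod_{l\ne i}|z_i-z_l|^{-1}$. The sum $\sum_i(-1)^{d-i}a_if(z_i)$ is the divided difference of $f$. It equals $0$ on powers below $d$ and $1$ on the $d$-th power. Define
$$B_k=\sum_{i<k}(-1)^{k-1-i}a_i\qquad(0\le k\le d+1).$$
Then $B_0=B_{d+1}=0$ and $a_i=B_i+B_{i+1}$. It therefore suffices to make $(B_k)$ a positive multiple of $(\beta_k)$.

Parametrize the nodes by their gaps $g_k=z_k-z_{k-1}$. For $1\le k\le d$, the number $B_k$ is the divided difference of $\phi_k(x)=\prod_{l\ge k}(z_l-x)^{-1}$ at $z_0,\dots,z_{k-1}$. Hence $B_k=\phi_k^{(k-1)}(\xi)/(k-1)!$ for some $\xi\le z_{k-1}$. This is a sum of $\binom{d-1}{k-1}$ products, each of $d$ factors $(z_l-\xi)^{-1}$ with $l\ge k$. Also, all distances between nodes are at most one. Thus
$$0<B_k\le(2/g_k)^d,\qquad B_k+B_{k+1}=a_k\ge1/g_k.\tag{5}$$

For $0<\kappa<1/d$, let $\Delta_\kappa=\{g:\sum_kg_k=1,\ g_k\ge\kappa\}$ and $F_k(g)=B_k/\beta_k$. By Brouwer's theorem, the map $g\mapsto\operatorname{Proj}_{\Delta_\kappa}(g+F(g))$ has a fixed point $g$. There $\langle F(g),g'-g\rangle\le0$ for all $g'\in\Delta_\kappa$. Consequently $F_k(g)$ equals $F^*=\max_lF_l(g)$ whenever $g_k>\kappa$.

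The largest gap is at least $1/d$, so (5) gives $F^*\le(2d)^d/\min_{1\le k\le d}\beta_k$. The second part of (5) gives $1/g_k\le2F^*\max_l\beta_l$ for every $k$. So all gaps are bounded below independently of $\kappa$. For small $\kappa$ they all exceed $\kappa$, and then $B_k=F^*\beta_k$ for all $k$. This proves the claim.

Now let $\omega$ be the smallest weight, and let $w_1,\dots,w_{M-j}$ be the larger ones. Apply the claim to the sequence of length $2M-j$
$$\beta=(\omega,\ w_1-\omega,\ \omega,\ w_2-\omega,\ \dots,\ \omega,\ w_{M-j}-\omega,\ \underbrace{\omega,\dots,\omega}_{j}).$$
The coefficients $c_i$ consist of one pair $\pm w_m$ for each $m\le M-j$, two entries of size $\omega$, and $j-1$ entries of size $2\omega$. Since $\sum_ic_i=0$, the entries of the last two kinds have total mass $j\omega$ of each sign.

Split each of these entries of size $2\omega$ into two coincident atoms. The positive and negative parts of $\sum_ic_i\delta_{z_i}$ then both have the form $\sum_mw_m\delta_{\theta_m}$. ∎

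## Appendix B Proofs for the Lower Bounds

### B.1 The Staged Environment

Let $\ell=\lfloor S/(3d)\rfloor\ge2$ and $h=\lceil\log_A\ell\rceil\le\ell-1$. Each stage is a deterministic tree of depth $h$, with $\lceil\ell/A^i\rceil$ states at height $i$. Surplus actions lead to an existing child, and moving down the tree pays zero.

The $n=\ell A$ state-action pairs at the leaves are the arms. Pulling one leads to the next root, or after stage $d$ to an absorbing state with zero reward. A stage uses at most $2\ell+h<3\ell$ states and $h+1$ steps. So the construction fits under (1), and $n\ge\max\{4,SA/(6d)\}$.

Let $Q_v$ be the law of the $d$ rewards when the arm sequence $v\in[n]^d$ is fixed in advance. For $r\in\{0,1\}^{d-1}$, let $\pi(v\|r)$ be the probability that $\pi$ pulls $v$ when it is fed the rewards $r$. Then
$$\mathbb P_\pi(v,r_{1:d})=\pi(v\|r_{1:d-1})\,Q_v(r_{1:d}),\qquad\sum_v\pi(v\|r)=1.\tag{6}$$

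Suppose two instances have the same $Q_v$ for all $v\ne u$, and the same law of $r_{1:d-1}$ under $Q_u$. Their conditional reward laws then differ only at the last stage of an episode that pulls $u$. If the divergence at that step is always at most $\Lambda$, the chain rule for the whole interaction gives
$$\mathrm{KL}\le\Lambda\,\mathbb E[N_u].\tag{7}$$
Here $N_u$ counts the episodes that pull $u$, and the expectation is under the first instance. We also use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

### B.2 Proof of Theorem 4.1

**The instances.** For some $b\in[1/3,1/2]$, all sufficiently small $\gamma\le3^{-d}/2$ and each $u$, we construct $\mathcal M_u\in\mathcal G(M,P)$ with
$$Q_v(r)=b^{|r|}(1-b)^{d-|r|}+\gamma\,(-1)^{d-|r|}\,\mathbf 1\{v=u\}.\tag{8}$$

First let $P\ge2$ and $d\,\chi_P(d)\le M$. Draw the context $p$ from the measure of Lemma 3.3. The special arm at stage $t$ pays $\mathrm{Ber}(p_t)$, and all other arms pay $\mathrm{Ber}(b)$. Expanding $Q_v(r)$ in the monomials $p_I$ gives (8).

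Next let $2^{d+1}\le M$. This also covers $P=1$ with $d\,\chi_1(d)\le M$, since $\chi_1(d)=2^d$ by Lemma 3.2. A context is a uniform vector $\xi\in\{0,1\}^d$ together with an independent bit $s$ of mean $2^d\gamma$. Every arm at stage $t$ pays $\xi_t$, except that when $s=1$ the special arm pays $1\oplus\xi_t\oplus\xi_{t+1}$, with indices modulo $d$.

Condition on $s=1$. If some pulled arm is ordinary, the rewards determine $\xi$ by working backward around the cycle, so they are uniform. If all pulled arms are special, the rewards are uniform on the vectors with an even number of zeros. This gives (8) with $b=1/2$.

**Near-optimal policies.** Substitute (8) into (6) and sum over the last reward. The value of $\pi$ in $\mathcal M_u$ is
$$db+\gamma\sum_{r\in\{0,1\}^{d-1}}(-1)^{d-1-|r|}\,\pi(u\|r).$$
The optimum is $db+2^{d-2}\gamma$. It is attained by following $u$ for $d-1$ stages and pulling $u_d$ exactly when the sign is positive.

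Set $\gamma=2^{3-d}\epsilon$. An $\epsilon$-optimal policy must then have $\sum_r\pi(u\|r)\ge2^{d-3}$. These sums add up to $2^{d-1}$ over $u$, so any one policy is $\epsilon$-optimal for at most four secrets.

**Information.** Let $\mathbb P_0$ be the law of the interaction when all arms pay independent $\mathrm{Ber}(b)$ rewards. In $\mathcal M_u$, the conditional mean of the last reward on $u$ is within $3^{d-1}\gamma\le1/6$ of $b$. So (7) holds with $\Lambda=9^d\gamma^2$.

Average the success probability over $u$. Pinsker's inequality, Jensen's inequality and $\sum_u\mathbb E_0[N_u]=K$ give
$$\frac34\le\frac4{n^d}+\sqrt{\frac{9^d\gamma^2K}{2n^d}}.$$
Since $n^d\ge16$,
$$K\ge\frac{n^d}{2\cdot9^d\gamma^2}=\frac{(4n/9)^d}{128\,\epsilon^2}\ge\frac1{128\,\epsilon^2}\left(\frac{SA}{14d}\right)^d.$$

For the last statement with $P\ge2$, use the product of $r$ copies of (4). It has $(P+1)^r$ atoms and norm at most $(2e)^d$, so every $\gamma\le(6e)^{-d}$ is allowed. The same range is allowed in the deterministic construction for $P=1$. It covers $\epsilon\le9^{-d}/8$. ∎

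### B.3 Proof of Theorem 4.4

**The instances.** Take $\theta^{(1)},\theta^{(2)}$ from Lemma 3.4, ordered so that their $d$-th moments differ by $\Gamma>0$. For $0<\eta\le1/2$, put
$$p^{(i)}_m=\tfrac12+\eta\left(\theta^{(i)}_m-\tfrac12\right)\in[\tfrac14,\tfrac34],\qquad \psi^{(i)}_k=\sum_mw_m(p^{(i)}_m)^k.$$
For $k<d$ the two moments have a common value $\psi_k$. At degree $d$ they differ by $\gamma=\eta^d\Gamma$. For $\epsilon\le2^{-d}\Gamma/5$ we can choose $\eta$ so that $\gamma=5\epsilon$.

In instance $\mathcal M_{u,i}$, every special arm pays $\mathrm{Ber}(p^{(i)}_m)$ in context $m$. Ordinary arms pay zero in the first $d-1$ stages. In the last stage they pay $\mathrm{Ber}(\kappa)$, where
$$\kappa=\frac{\psi_d^{(1)}+\psi_d^{(2)}}{2\psi_{d-1}}\in[\tfrac14,\tfrac34].$$

**No policy suits both instances.** Define
$$g_i(r)=\sum_mw_m(p^{(i)}_m)^{|r|}(1-p^{(i)}_m)^{d-1-|r|}(p^{(i)}_m-\kappa).$$
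Giving the agent the special rewards in the first $d-1$ stages, whatever it pulls, can only help it, because the other arms pay and reveal nothing. Pulling the special arms achieves the same. Optimizing the last pull shows that the optimal value is
$$(d-1)\psi_1+\kappa+\sum_{r\in\{0,1\}^{d-1}}g_i(r)_+ .$$
The same formula, with $(g_1+g_2)/2$, holds for the equal mixture of the two instances. Hence the two suboptimalities of any policy add up to at least
$$\sum_r\left[g_1(r)_++g_2(r)_+-(g_1(r)+g_2(r))_+\right].$$
Every term is nonnegative. At $r=(1,\dots,1)$ we have $g_1=-g_2=\gamma/2$, so the sum is at least $\gamma/2>2\epsilon$.

An $\epsilon$-correct learner therefore produces interactions at total variation distance at least $1/2$ in $\mathcal M_{u,1}$ and $\mathcal M_{u,2}$. By Pinsker's inequality their divergence is at least $1/2$, for every $u$.

**Information.** A sequence $v\ne u$ contains fewer than $d$ special arms, so $Q_v$ is the same in both instances. So is the law of the first $d-1$ rewards on $u$. The conditional means of the last reward on $u$ lie in $[1/4,3/4]$ and differ by at most $4^{d-1}\gamma$. Thus (7) holds with $\Lambda=16^d\gamma^2/3$.

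The law $Q_u$ in $\mathcal M_{u,1}$ is the same for every $u$. By (6), for any fixed policy, the probabilities of pulling $u$ in $\mathcal M_{u,1}$ sum to one over $u$. The exploration policies are chosen in advance, so some $u$ has $\mathbb E_{u,1}[N_u]\le K/n^d$. For this $u$,
$$K\ge\frac{3\,(n/16)^d}{2\gamma^2}\ge\frac1{17\,\epsilon^2}\left(\frac{SA}{96d}\right)^d.\qquad∎$$

## Appendix C Proofs for the Remaining Results in Section 4

### C.1 From Moments to Sample Complexity

The following reduction is due to [1]. We give a short proof for known transitions, using an optimal design in the style of [9].

**Lemma C.1.** A class that is $D$-determined with constant $C$ has a nonadaptive $\epsilon$-correct learner with
$$K=O\!\left(C^2H^2(HSA)^D\,D\log(2HSAZ)/\epsilon^2\right).$$

*Proof.* Let $\mathcal Q$ be the compact convex set of path laws of policies that ignore rewards. It contains the path law of every policy in every reward model, since a policy can simulate the rewards privately.

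A *slot* specifies $\min\{D,H\}$ time steps and a state-action pair at each. Discard the unreachable slots, and let $J\le(HSA)^D$ be the number left. Write $Q(s)$ for the probability that the path matches slot $s$. Let $Q^*$ maximize $\sum_s\log Q(s)$ over $\mathcal Q$. First-order optimality gives
$$\sum_sQ(s)/Q^*(s)\le J\qquad\text{for all }Q\in\mathcal Q.$$

Run $Q^*$ for $K$ episodes. Estimate the moments within each slot $s$ from the $n_s$ episodes that match it. Put $\iota=\ln(12J(Z+1)^D)$. By Hoeffding's inequality conditional on the paths, and by Chernoff's bound, the following hold together with probability at least $3/4$:

- every estimate for slot $s$ has error at most $\sqrt{\iota/n_s}$;
- $n_s\ge KQ^*(s)/2$ whenever $KQ^*(s)\ge8\iota$.

Choose a model in the class that fits all these confidence intervals. Its largest moment error $\delta_s\le1$ within slot $s$ satisfies $\delta_s^2\le8\iota/(KQ^*(s))$. For a reachable path, let $\delta$ be the largest $\delta_s$ among the slots it matches. Then $\mathbb E_Q[\delta^2]\le\xi^2:=8\iota J/K$ for all $Q\in\mathcal Q$.

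Apply (3) to the sets $\{2^{-l}<\delta\le2^{1-l}\}$ for $l\ge1$, and use Markov's inequality. Paths with $\delta=0$ contribute nothing. For every policy, the $\ell_1$ distance between the two trajectory laws is at most
$$\sum_{l\ge1}C\,2^{1-l}\min\{1,4^l\xi^2\}\le8C\xi .$$
An optimal policy for the fitted model is therefore $16CH\xi$-optimal. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** We follow the row-span argument of [1, 4] to show that $\mathcal G(M,P)$ is $D$-determined, with a constant depending only on $M$ and $P$.

Index the contexts of two models together by $[2M]$, padding with contexts of weight zero. Let $c\in\mathbb R^{2M}$ list their weights, with those of the second model negated. For $\mathbf y=(y_1,\dots,y_k)$, put $v_{\mathbf y}=(\prod_i\mu_m(y_i))_{m\le2M}$. The difference of the two moments is $\langle v_{\mathbf y},c\rangle$.

If $k>D$, then $v_{\mathbf y}$ lies in the span of the vectors of its proper subsequences. Otherwise some $s\in\mathbb R^{2M}$ would be orthogonal to those vectors and have $\langle s,v_{\mathbf y}\rangle=1$. Placing mass $s_m$ at $(\mu_m(y_i))_{i\le k}$ would give a design with at most $2M<\chi_P(k)$ atoms, which is impossible.

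Let $\mathcal V$ be the set of vectors $v_{\mathbf y}$ of degree at most $D$ along paths in $\mathcal E$. By induction, its span contains $v_\tau$ for every trajectory $\tau$ whose path is in $\mathcal E$. Let $c'$ be the orthogonal projection of $c$ onto this span. Then $|\langle v,c'\rangle|\le\delta$ for all $v\in\mathcal V$.

The set $\mathcal V$ is one of the finitely many subsets of $\{0,P^{-D},\dots,1\}^{2M}$. Hence $\|c'\|_1\le C(M,P)\,\delta$. Since $\langle v_\tau,c\rangle=\langle v_\tau,c'\rangle$, the left side of (3) is at most
$$\sum_m|c'_m|\;\mathbb P_\pi(\mathcal E\mid m)\le C(M,P)\,\delta\,\sup_{\pi'}\mathbb P_{\pi'}(\mathcal E).$$
Lemma C.1 now gives $\alpha^{\rm na}\le D$.

**Lower bound.** Put $k=\lceil(P+1)\ln(2D)\rceil$ and $d=D-k$. Finding a single rewarding action shows that $\alpha\ge1$, so assume $d\ge2$. By Lemma 3.2(b),
$$\chi_P(d)\le2M\,e^{-k/(P+1)}\le M/D .$$
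Thus $d\,\chi_P(d)\le M$. Theorem 4.1, with $S,H,\epsilon$ fixed and $A\to\infty$, gives $\alpha\ge d$. Finally, $D=(c_P+o(1))\ln M$ by the definition of $c_P$. ∎

### C.3 Proof of Corollary 4.3

For (a), let $r=\lfloor\ln M/(2\ln(P+1))\rfloor$. Then $rP(P+1)^r\le(P+1)^{2r}\le M$, so Theorem 4.1 applies if $rP\ge2$. Otherwise use $\alpha\ge1$.

Part (b) follows from $\chi_1(d)=2^d$, Theorem 4.2, and the second hypothesis of Theorem 4.1. For (c), Lemma 3.2 gives $3/\ln5\le c_2\le1/\ln(3/2)$. ∎

### C.4 Proof of Theorem 4.5

The lower bound is Theorem 4.4. The upper bound $2M-1$ follows from Theorem 4.2 of [1] and Lemma C.1.

Suppose $W<2M-1$. By repeating contexts, regard each model as having $W$ equally likely contexts. For a sequence $\mathbf y$ of length $k>W$, Frobenius' identity reads
$$\sum_{\varsigma\in\mathfrak S_k}\operatorname{sgn}(\varsigma)\prod_{I\text{ a cycle of }\varsigma}W\,\mathbf M(\mathbf y_I)=0.\tag{9}$$
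To verify it, expand the left side as
$$\sum_{f:[k]\to[W]}\ \prod_i\mu_{f(i)}(y_i)\sum_{\varsigma:\,f\circ\varsigma=f}\operatorname{sgn}(\varsigma).$$
Every $f$ repeats a value, so its stabilizer contains a transposition and the inner sum vanishes.

The $k$-cycles contribute $(-1)^{k-1}(k-1)!\,W\,\mathbf M(\mathbf y)$ to (9). Thus $\mathbf M(\mathbf y)$ is a fixed polynomial in the moments of proper subsequences of $\mathbf y$. All moments lie in $[0,1]$, where this polynomial is Lipschitz.

By induction, errors of at most $\delta$ up to degree $W$ along a path give errors of at most $C(M)\delta$ up to degree $2M-1$ along it. By Theorem 4.2 of [1], the class is $W$-determined with constant $C(M)(4HZ)^{2M-1}$. Lemma C.1 completes the proof. ∎

### C.5 Proof of Proposition 4.6

Fix a prior with a unique smallest weight, and take $\theta^{(1)},\theta^{(2)}$ from Lemma 3.4. Use one state and one action, and split the reward values into two halves. In context $m$ of model $i$, the reward is uniform on the first half with probability $\theta^{(i)}_m/H$, and uniform on the second half otherwise.

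Each reward probability is affine in $\theta^{(i)}_m$ with slope $\pm2/(HZ)$. So all moments of degree at most $2M-1$ differ by at most $(2/(HZ))^{2M-1}$.

As $H\to\infty$, the number of rewards in the first half converges in law to $\sum_mw_m\,\mathrm{Poisson}(\theta^{(i)}_m)$. The two limits differ, because their factorial moments of order $2M-1$ differ. For large $H$, the $\ell_1$ distance between the trajectory laws is therefore bounded below by a positive constant depending only on $M$. Comparing with (3) gives the claim. ∎
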